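# Quenched quasi-averages in the fermionic random matrix model and the failure of annealing at order 2q

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 0-dimensional SYK model with $M$ replicas, even interaction order $q\ge4$ and a small complex source $A$ coupling the replicas, as $N\to\infty$ through multiples of $q$. Aref'eva and Volovich found spontaneous symmetry breaking for $M=2$ from the disorder-averaged partition function. We determine how far such a computation describes a single sample. For every $M\ge2$ the quenched quasi-average in a generic direction is a maximum weight matching of the replicas. For even $M$ the limiting annealed and quenched free energies differ by $O(|A|^{2q})$. For every even $M\ge4$ an explicit source shows that the exponent $2q$ cannot be improved. For this source the Lee–Yang zeros of a sample fill two-dimensional sectors with vertex at the origin.

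## 1 Introduction

In a disordered system, Bogoliubov's method of quasi-averages [1] can be applied in two ways. The logarithm of the averaged partition function gives the annealed free energy, and the logarithm for one sample gives the quenched free energy. A difference between them is a common sign of glassy behaviour.

Aref'eva and Volovich [2] used the annealed version for the fermionic random matrix model, that is, the 0-dimensional SYK model with $M$ replicas. For $M=2$ and $q=2,4$ they found a nonzero replica-off-diagonal quasi-average, and they suggested a connection with the spin glass problem for fermions. The case $M>2$ was posed in [3].

In this note we find the exact order to which the annealed computation is valid. Let $q\ge4$ be even, let $N\to\infty$ through multiples of $q$, and let the source $A$ be a small complex antisymmetric $M\times M$ matrix. We show that the quenched free energy has a limit for almost all such $A$, and that the symmetry is broken in a single sample. For even $M$ we prove
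$$0\le f^{\rm an}(A)-f^{\rm qu}(A)\le C|A|^{2q}.\tag{1}$$

The main result is that (1) is sharp from four replicas on. Couple one replica to three others by $A_{12}=2a$, $A_{23}=A_{24}=a$. For $q=M=4$ we obtain
$$f^{\rm an}-f^{\rm qu}=\tfrac34(1-\cos8\varphi)\,|a|^8+O(|a|^9),\qquad \varphi=\arg a.\tag{2}$$
The mechanism is that replicas 1 and 2 pair with each other, while replicas 3 and 4 pair with their complex conjugates. Thus a phase in which the partition function is exponentially larger than its mean extends all the way to $A=0$.

Saad, Shenker, Stanford and Yao [4] argued that the two-replica saddle points survive at fixed couplings, and they also considered a coupling between the two replicas. Legramandi and Talwar [5] obtained all moments at $A=0$ in terms of pairings of replicas. The zeros of averaged two-species partition functions are studied in [6], where the comparison with the quenched ones is left open. For the SYK Hamiltonian at real temperature, the two free energies agree by a Lipschitz estimate on $\log Z$ [7]. No such estimate holds here, since $Z$ has zeros.

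Phases dominated by fluctuations were found for random energy models and polymers with complex weights in [8, 9]. The use of conjugate replicas is familiar from [10], and from [11] for non-Hermitian SYK models. In the proofs we use the fermionic superbosonization formula [12], an anticoncentration argument of Kane [13], and a smoothing by higher derivatives similar to that of [14].

Section 2 fixes the definitions. Section 3 introduces the model, states the results and proves a lower bound for one sample. Section 4 contains the large $N$ analysis and the example.

## 2 Setup

### 2.1 Annealed and quenched quasi-averages

For a random partition function $Z_N(A)$, holomorphic in the source, put
$$f_N^{\rm an}(A)=-\frac1N\log|\mathbb E Z_N(A)|,\qquad f_N^{\rm qu}(A)=-\frac1N\log|Z_N(A)|.\tag{3}$$
Sources are complex antisymmetric matrices. We write $\langle A,G\rangle=\sum_eA_eG_e$ and $|A|^2=\sum_e|A_e|^2$, where $e$ runs over the pairs $\alpha<\beta$.

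As in [2], the limit $N\to\infty$ is taken before the source is removed. If $f$ is a limiting free energy, we call $Q$ its quasi-average in the direction $B$ when
$$\frac{d}{dr}f(rB')\Big|_{r=+0}=-\operatorname{Re}\langle B',Q\rangle\quad\text{for all $B'$ near $B$.}$$

### 2.2 Example

The following scalar function imitates what we shall find. Let $\xi_k$ be independent standard complex Gaussians and
$$Z_N(a)=\cosh(Na)\Big[1+\sum_{k\ge1}\xi_k\frac{(\sqrt N a^q)^k}{\sqrt{k!}}\Big].$$
The bracket is Gaussian with mean 1 and variance $e^{N|a|^{2q}}-1$. For $\operatorname{Re}a\neq0$ it follows that
$$f^{\rm an}=-|\operatorname{Re}a|,\qquad f^{\rm qu}=-|\operatorname{Re}a|-\tfrac12|a|^{2q}.$$
The quasi-averages agree. However, $f^{\rm qu}$ is not harmonic in either half-plane, and its Laplacian corresponds to zeros of $Z_N$ spread over an area.

## 3 Fermionic random matrix model

### 3.1 Model

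Throughout, $q\ge4$ is even and $N$ is a multiple of $q$. Constants $c,C>0$ may depend on $q$ and $M$.

Let $\chi_j^\alpha$, with $j\le N$ and $\alpha\le M$, be Grassmann variables. For $I=\{j_1<\dots<j_q\}$ put $\chi_I^\alpha=\chi_{j_1}^\alpha\cdots\chi_{j_q}^\alpha$, and let $g_I$ be independent standard real Gaussians. Set $\Gamma_{\alpha\beta}=\sum_j\chi_j^\alpha\chi_j^\beta$ and
$$Z_N(A)=\int d\chi\,\exp\Big(i^{q/2}\sqrt{\tfrac{(q-1)!}{N^{q-1}}}\sum_{I,\alpha}g_I\chi_I^\alpha+\langle A,\Gamma\rangle\Big).\tag{4}$$
This is the model of [2] before averaging, in the normalization of [4]. The two conventions differ by a rescaling of $\chi$, which multiplies $A$ by a fixed complex number.

Gaussian integration gives
$$\mathbb EZ_N(A)=\int d\chi\,\exp\Big(\frac Nq\sum_e(\Gamma_e/N)^q+\langle A,\Gamma\rangle\Big).\tag{5}$$
For odd $M$ this vanishes, as one sees by changing the sign of all $\chi_1^\alpha$.

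The substitution $\chi\to i\chi$ shows that $\overline{Z_N(A)}=\pm Z_N(A^\dagger)$, where $A^\dagger=-\bar A$. Hence second moments are given by the model with $2M$ replicas:
$$\mathbb E\big[Z_N(A)\overline{Z_N(A')}\big]=\pm\,\mathbb EZ_N(A\oplus A'^\dagger).\tag{6}$$

### 3.2 Quasi-averages

A *matching* is an antisymmetric $M\times M$ matrix $P$ whose entries $P_e$ are $q$-th roots of unity on $\lfloor M/2\rfloor$ disjoint pairs and zero on all other pairs. Let $\mathcal M_M$ be the set of matchings, and put
$$f_0=\frac M2\Big(1-\frac1q\Big),\qquad w(A)=\max_{P\in\mathcal M_M}\operatorname{Re}\langle A,P\rangle.\tag{7}$$
With the best choice of phase, a pair $e$ has weight at least $|A_e|\cos(\pi/q)$. In particular $w(A)\ge c|A|$.

**Theorem 1.** *Let $M\ge2$. There are $\delta>0$ and a deterministic continuous function $f^{\rm qu}$ on $\{|A|<\delta\}$ with the following property. For every $B$ and almost every $a\in\mathbb C$ with $|aB|<\delta$, we have $f_N^{\rm qu}(aB)\to f^{\rm qu}(aB)$ almost surely and in $L^1$. For even $M$, likewise $f_N^{\rm an}(aB)\to f^{\rm an}(aB)$ for almost every such $a$, with $f^{\rm an}$ continuous. Moreover,*
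$$f^{\rm qu}(A)=f_0-w(A)+O(|A|^2).\tag{8}$$

For generic $B$ the maximum defining $w(B)$ is attained at a single matching. By (8), this matching is the quenched quasi-average in the direction $B$.

**Theorem 2.** *For even $M$ and small $A$, the bounds (1) hold. For $M=2$ and small $A$, one has $f^{\rm an}=f^{\rm qu}$.*

**Theorem 3.** *Let $M\ge4$ be even and $b_q=2^{q-1}-q-1$. Let $A(a)$ have the entries*
$$A_{12}=2a,\qquad A_{23}=A_{24}=a,\qquad A_{2k-1,2k}=2a\quad(3\le k\le M/2)$$
*and no others above the diagonal. Then, as $a=|a|e^{i\varphi}\to0$,*
$$f^{\rm an}(A(a))-f^{\rm qu}(A(a))=\frac{b_q-(q-1)\cos2q\varphi}{q}\,|a|^{2q}+O(|a|^{2q+1}).\tag{9}$$

*Let $\mathcal I$ be a closed interval containing no multiple of $\pi/q$, and let $\mathcal S=\{0<|a|<r_0,\ \varphi\in\mathcal I\}$ with $r_0$ small enough. Each compact subset of $\mathcal S$ is free of zeros of $\mathbb EZ_N(A(a))$ for large $N$. The zero counting measure of $Z_N(A(a))$, divided by $N$, almost surely converges vaguely in a disc about the origin. The limit is deterministic, and on $\mathcal S$ its absolutely continuous part has density*
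$$\frac{2qb_q}{\pi}\,|a|^{2q-2}\,\big(1+O(|a|)\big).\tag{10}$$

The coefficient in (9) is positive for all $\varphi$ if $q\ge6$, and off eight rays if $q=4$. By continuity, $f^{\rm an}>f^{\rm qu}$ on an open set of sources whose closure contains $0$.

### 3.3 A lower bound for one sample

A Gaussian polynomial of degree $N$ can typically be exponentially smaller than its root mean square. An example is $g_1\cdots g_N$. We show that the Pauli principle excludes this for (4).

**Proposition 1.** *Let $A$ be any source, not necessarily small, for which $Z=Z_N(A)$ is not the zero polynomial in $g$. Put $\Delta=\big|\log|Z|^2-\log\mathbb E|Z|^2\big|$. Then, with $C$ independent of $A$,*
$$\mathbb E\Delta\le C\sqrt N\log N,\qquad \mathbb P\big(\Delta>C\sqrt N\log N\big)\le CN^{-2}.$$

Below, $\nabla^mZ$ is the tensor of $m$-th derivatives in $g$, with the Euclidean norm.

**Lemma 1.** *For every real unit vector $u$, every $m\ge1$ and every $g$,*
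$$m\,|\partial_u\nabla^{m-1}Z|^2\le M^3\,|\nabla^mZ|^2.\tag{11}$$

*Proof.* Let $\mathcal P\subset(\mathbb C^N)^{\otimes m}$ consist of the tensors whose symmetrization over any $M+1$ positions vanishes. Let $p_v^b$ be the orthogonal projection on the unit vector $v$, acting at position $b$. We claim that for arbitrary unit vectors $v_1,\dots,v_m$,
$$\sum_b|p_{v_b}^b\psi|^2\le M^3|\psi|^2,\qquad\psi\in\mathcal P.\tag{12}$$

In an orthonormal basis containing $v$, the components of $\psi$ with more than $M$ indices equal to $v$ vanish. So $\sum_bp_v^b\le M$ on $\mathcal P$.

Decompose $\mathcal P=\bigoplus_\lambda L_\lambda\otimes[\lambda]$ under the symmetric group $S_m$. Only diagrams with at most $M$ columns occur, because any other $[\lambda]$ contains an $S_{M+1}$-invariant vector. By the branching rule, the restriction of $[\lambda]$ to the stabilizer of $b$ is a sum of at most $M$ distinct irreducibles $[\mu]$. Let $e_\mu^b$ be the corresponding projections.

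By Schur's lemma, $\sum_be_\mu^b$ is a scalar $c_\mu>0$, and the compression of $p_v^b$ to $L_\lambda\otimes[\lambda]$ has the form $\sum_\mu\beta_\mu(v)\otimes e_\mu^b$. The operators $\beta_\mu(v)\ge0$ do not depend on $b$. The bound for a common $v$ gives $c_\mu\beta_\mu(v)\le M$. Hence the compression of $\sum_bp_{v_b}^b$ is at most
$$\sum_\mu\frac{M}{c_\mu}\sum_be^b_\mu\le M^2.$$
Finally, $p_v^b$ commutes with the stabilizer of $b$, and each $\mu$ comes from at most $M$ admissible $\lambda$. Therefore $|p_v^b\psi|^2\le M\sum_\lambda|p_v^b\psi_\lambda|^2$, and (12) follows.

Now extend $u$ and $\nabla^mZ$ antisymmetrically to ordered $q$-tuples, with a factor $(q!)^{-1/2}$ for each tuple. Write a tuple as $(j,k)$, where $j$ is its first entry. For fixed $\mathbf k=(k_1,\dots,k_m)$, the entries of $\nabla^mZ$ form a tensor
$$\psi_{\mathbf k}(j_1,\dots,j_m)=\text{const}\sum_{\alpha_1,\dots,\alpha_m}\int d\chi\,\prod_b\big(\chi_{j_b}^{\alpha_b}\chi_{k_b}^{\alpha_b}\big)\,e^{(\cdots)},$$
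where the exponent is that of (4). Each term is antisymmetric in $j_b,j_{b'}$ whenever $\alpha_b=\alpha_{b'}$. By the pigeonhole principle, $\psi_{\mathbf k}\in\mathcal P$.

Write $u(\cdot,k)=t_kv_k$ with real unit vectors $v_k$ and $\sum_kt_k^2=1$. The Cauchy–Schwarz inequality in $k_b$ gives, for each $b$,
$$|\partial_u\nabla^{m-1}Z|^2\le\sum_{\mathbf k}|p^b_{v_{k_b}}\psi_{\mathbf k}|^2.$$
Sum over $b$ and apply (12). ∎

The next lemma is a vector-valued form of Kane's argument [13].

**Lemma 2.** *If $p$ is a nonzero vector-valued polynomial of degree at most $d$ in standard Gaussians, then $\mathbb E(|\nabla p|/|p|)^{1/2}\le Cd$, with an absolute constant $C$.*

*Proof.* We may regard $p$ as taking values in a real Euclidean space. Let $g,g',y$ be independent standard Gaussian vectors and put $\tau(\theta)=y\cdot p(g\cos\theta+g'\sin\theta)$. Almost surely this is a nonzero trigonometric polynomial of degree at most $d$. Factoring it gives
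$$|\tau'/\tau|\le d+\sum_j|e^{i\theta}-z_j|^{-1}$$
with at most $2d$ terms. So the average of $|\tau'/\tau|^{1/2}$ over $\theta$ is at most $Cd$. By rotation invariance, $\mathbb E|\tau'(0)/\tau(0)|^{1/2}\le Cd$.

Given $g$, the variable $\tau'(0)$ has second moment $|\nabla p|^2$ and fourth moment at most $9|\nabla p|^4$. By the Paley–Zygmund inequality, $|\tau'(0)|\ge|\nabla p|/2$ with probability at least $1/16$. Also $|\tau(0)|>6|p|$ with probability at most $1/36$. Thus the conditional expectation of $|\tau'(0)/\tau(0)|^{1/2}$ is at least $c(|\nabla p|/|p|)^{1/2}$. ∎

*Proof of Proposition 1.* Normalize $\mathbb E|Z|^2=1$, and let $d\le MN$ be the degree of $Z$. Put
$$\Phi_s(g)=\sum_{r\ge0}\frac{s^r}{r!}\,|\nabla^rZ(g)|^2>0,\qquad s>0.$$
By (11) and Cauchy–Schwarz, $|\partial_u\Phi_s|\le2(M^3/s)^{1/2}\Phi_s$. So $\log\Phi_s$ is $L$-Lipschitz with $L^2=4M^3/s$. If $Z^{(k)}$ are the Hermite components of $Z$, then
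$$\mathbb E\Phi_s=\sum_k(1+s)^k\,\mathbb E|Z^{(k)}|^2\in[1,e^{sd}].$$

An $L$-Lipschitz function $\phi$ of standard Gaussians satisfies $\mathbb Ee^{t(\phi-\mathbb E\phi)}\le e^{t^2L^2/2}$ for real $t$ [15, Theorem 5.5]. Together with Jensen's inequality, this gives
$$-2M^3/s\le\mathbb E\log\Phi_s\le sd.\tag{13}$$
Take $s=N^{-1/2}$. Then $\log\Phi_s$ and $\log\Phi_{es}$ have $L^2$ norms $O(\sqrt N)$, and both are $O(\sqrt N)$ outside an event of probability $Ce^{-\sqrt N}$.

Let $\Lambda$ be the maximum of $N$ and the ratios $|\nabla^{r+1}Z|/|\nabla^rZ|$ for $r<d$. Lemma 2 gives $\mathbb E\Lambda^{1/2}\le CN^2$. Hence $\mathbb P(\Lambda>N^8)\le CN^{-2}$ and $\mathbb E\log^2\Lambda\le C\log^2N$.

By the definition of $\Lambda$, we have $\Phi_{\Lambda^{-2}}\le e|Z|^2$. Since $\log\Phi_s$ is increasing and convex in $\log s$,
$$0\le\log\Phi_s-\log|Z|^2\le1+2\log\Lambda\cdot\log(\Phi_{es}/\Phi_s).\tag{14}$$
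The tail estimate follows directly, and the estimate of the mean follows by Cauchy–Schwarz. ∎

## 4 Large N asymptotics and quasi-averaging

### 4.1 Saddle points

In this subsection $M$ is even. Let $\mathcal U$ be the manifold of antisymmetric unitary matrices, with the measure $dG$ invariant under $G\to uGu^T$, $u\in U(M)$. For entire $\phi$ one has the superbosonization formula [12]
$$\int d\chi\,\phi(\Gamma/N)=c_N\int_{\mathcal U}\phi(G)\,(\operatorname{Pf}G)^{-N}dG.\tag{15}$$
Indeed, on polynomials both functionals transform by the character $\det^N$, so they vanish on every other isotypic component. Since $GL(M)$ has a dense orbit, the polynomials transforming by $\det^N$ are the multiples of $\operatorname{Pf}^N$, and on these the right-hand integral is nonzero.

Near a matching $P$ define
$$\Psi(G;A)=\frac1q\sum_e(G_e^q-P_e^q)+\langle A,G\rangle-\log\frac{\operatorname{Pf}G}{\operatorname{Pf}P}.\tag{16}$$

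**Lemma 3.** *For small $A$, the function $\Psi$ has a unique critical point near $P$. It is nondegenerate and holomorphic in $A$, with critical value*
$$S_P(A)=\langle A,P\rangle+O(|A|^2).\tag{17}$$
*We have $|\mathbb EZ_N(0)|=e^{-Nf_0+O(\log N)}$ and, uniformly in small $A$,*
$$\frac{\mathbb EZ_N(A)}{\mathbb EZ_N(0)}=\frac1{|\mathcal M_M|}\sum_P\big(\gamma_P(A)+o(1)\big)e^{NS_P(A)},\qquad|\gamma_P(A)-1|\le\tfrac12.\tag{18}$$

*Proof.* Apply (15) to (5). On $\mathcal U$ we have $|\operatorname{Pf}G|=1$, $|G_e|\le1$ and $|G|^2=M/2$. On the closed unit disc, $|z|^2-\operatorname{Re}z^q$ is at least $c$ times the squared distance from $z$ to $\{0\}\cup\{z^q=1\}$. Hence
$$\operatorname{Re}\sum_eG_e^q\le\frac M2-c\operatorname{dist}(G,\mathcal M_M)^2,\qquad G\in\mathcal U.$$

Each $P$ is a complex critical point of $\Psi(\cdot\,;0)$, because $\partial_e\log\operatorname{Pf}(P)=P_e^{q-1}$. The tangent space of $\mathcal U$ at $P$ is a real form of the space of complex antisymmetric matrices, and on it the Hessian has negative definite real part. So $P$ is nondegenerate. The implicit function theorem gives the critical point $G_P(A)=P+O(|A|)$, and (17).

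Up to a constant, $dG$ is the restriction of the invariant holomorphic form $(\operatorname{Pf}G)^{1-M}\bigwedge_edG_e$. By Stokes' theorem we may translate the contour by $G_P(A)-P$ in a small fixed neighbourhood of each $P$, using a smooth cutoff. On the translated piece, $\operatorname{Re}\Psi$ has a nondegenerate maximum at $G_P(A)$. For small $A$ the rest of the contour contributes an exponentially smaller amount.

The Laplace method now gives (18), with amplitudes continuous in $A$. They are equal at $A=0$, because monomial matrices whose nonzero entries are $q$-th roots of unity preserve the integrand and act transitively on $\mathcal M_M$.

To find $c_N$, take $\phi=e^{N\langle\bar P,G\rangle}$ in (15). The left side has modulus 1, and $\operatorname{Re}\langle\bar P,G\rangle=M/2-|G-P|^2/2$ on $\mathcal U$. The point $P$ is again a complex saddle, so $|c_N|=e^{-NM/2+O(\log N)}$. This gives the value of $f_0$. ∎

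A direct sum of critical points is critical, and $\Psi$ is compatible with conjugation. Therefore
$$S_{P\oplus P'}(A\oplus A')=S_P(A)+S_{P'}(A'),\qquad S_{P^\dagger}(A^\dagger)=\overline{S_P(A)}.\tag{19}$$

### 4.2 The quenched free energy

We prove Theorem 1. For matrices of even size put $F(A)=\max_P\operatorname{Re}S_P(A)$. The limits will be
$$f^{\rm an}(A)=f_0-F(A),\qquad f^{\rm qu}(A)=f_0-\tfrac12F(A\oplus A^\dagger).\tag{20}$$
The second formula makes sense for odd $M$ as well.

By simultaneous Diophantine approximation, all phases $e^{iN\operatorname{Im}S_P(A)}$ tend to 1 along some sequence of multiples $N$ of $q$. Thus (18) gives, for every small $A$ of even size,
$$\limsup_N\frac1N\log|\mathbb EZ_N(A)|=F(A)-f_0.\tag{21}$$
This is a limit whenever all maximizing $P$ have the same value $S_P(A)$.

Fix $B$. Two distinct real-analytic functions of $a$ agree only on a closed null set. So for even $M$ and almost every $a$, all maximizers define the same function $\operatorname{Re}S_P(aB)$. They then define the same holomorphic function, since $S_P(0)=0$. This proves the annealed assertion.

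For the doubled system put
$$s_P(a,b)=S_P\big(aB\oplus(bB)^\dagger\big),\qquad m(a)=\max_P\operatorname{Re}s_P(a,a).$$
The function $s_P$ is holomorphic in $a$ and antiholomorphic in $b$. By (6), (21) and Cauchy–Schwarz,
$$2\operatorname{Re}s_P(a,b)\le m(a)+m(b).$$

For almost every $a_0$, any $P$ maximizing at $a_0$ remains a maximizer nearby. For $b$ near $a_0$, the function $a\mapsto\operatorname{Re}s_P(a,a)-2\operatorname{Re}s_P(a,b)$ then has a local minimum at $a=b$. This gives $\partial_as_P=\overline{\partial_{\bar b}s_P}$ on the diagonal, which means that $\operatorname{Im}s_P(a,a)$ is constant near $a_0$. It is real-analytic and vanishes at $0$, so it vanishes identically.

All maximizers at $a_0$ therefore have the same value, and (21) is a limit for the doubled system. Proposition 1 and the Borel–Cantelli lemma give the convergence of $f_N^{\rm qu}$.

Finally, pairs joining the two copies have weight zero, and all weights are nonnegative. Hence $w(A\oplus A^\dagger)=2w(A)$, and (17) gives (8). ∎

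### 4.3 Agreement up to order 2q

We prove Theorem 2. The lower bound in (1) follows from (19) and (20). For $M=2$, the matchings joining the two copies have $S_P=O(|A|^2)$, whereas $F(A)\ge c|A|$. So the two free energies coincide. It remains to prove the upper bound. Put $\epsilon=|A|$.

Split the replicas into sets $V$ and $U$ of even size, with matchings $P_V$ and $P_U$. Near $P_V\oplus P_U$ use the coordinates $(H,X,K)$ defined by
$$G_{UU}=K,\qquad G_{VU}=XK,\qquad G_{VV}=H+XKX^T.$$
The Pfaffian factorizes, and the binomial formula gives
$$\Psi(G;A)=\Psi(H;A_{VV})+\Psi(K;0)+\langle W(H,X),K\rangle+\frac1q\sum_{v,u}(XK)_{vu}^q+\mathcal R.\tag{22}$$
Here, with $D(H)_e=A_e+H_e^{q-1}$ for $e\subset V$,
$$W(H,X)=A_{UU}+X^TA_{VU}+A_{UV}X+X^TD(H)X,$$
$$\mathcal R=\frac1q\sum_{k=2}^q\binom qk\sum_{e\subset V}H_e^{q-k}(XKX^T)_e^k.$$

Let $H_0$ be the critical point of $\Psi(H;A_{VV})$ near $P_V$. The matrix $D=D(H_0)$ is close to a matching and hence invertible. Put
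$$X_0=-D^{-1}A_{VU},\qquad W_0=W(H_0,X_0),\qquad T=S_{P_V}(A_{VV})+\frac1q\sum_{v,u}(X_0)_{vu}^q.\tag{23}$$
These do not depend on $P_U$. We have $X_0=O(\epsilon)$, $W_0=A_{UU}+O(\epsilon^2)$, and $W(H_0,X_0+Y)=W_0+Y^TDY$ for every $Y$.

We shall use the trial point
$$\xi=(H_0,\ X_0+Y,\ P_U),\qquad Y=D^{-1}X_0^{\circ(q-1)}P_U^{-1}=O(\epsilon^{q-1}),\tag{24}$$
where $\circ$ denotes the entrywise power. At $\xi$ the fourth term of (22) equals $\frac1q\sum X_{vu}^q$. The third and fourth terms together have $X$-gradient
$$-DYP_U+X^{\circ(q-1)}=X^{\circ(q-1)}-X_0^{\circ(q-1)}.\tag{25}$$

**Lemma 4.** *Let $M$ be even and $P\in\mathcal M_{2M}$. In copy $i=1,2$, let $U_i$ be the set of replicas that $P$ joins to the other copy, and let $V_i$ be its complement. Let $T_i,W_i$ be the quantities $T,W_0$ of (23) for the sources $A$ and $A^\dagger$ respectively. Then*
$$S_P(A\oplus A^\dagger)=T_1+T_2+O\big(|W_1|^2+|W_2|^2+\epsilon^{2q}\big).$$

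*Proof.* Apply (22) to the doubled system, with $V=V_1\cup V_2$ and $U=U_1\cup U_2$. With respect to the two copies, the matrices $H_0$, $D$, $X_0$, $W_0=W_1\oplus W_2$ and $Y^TDY$ are block diagonal. The matrices $P_U$ and $Y$ are block off-diagonal. At $\xi$ this has three consequences.

- The third term of (22) vanishes.
- The supports of $X_0$ and $Y$ are disjoint. So the fourth term is $\frac1q\sum(X_0)_{vu}^q+O(\epsilon^{q(q-1)})$, and (25) is $O(\epsilon^{(q-1)^2})$.
- The diagonal blocks of $XP_UX^T$ are $O(\epsilon^q)$. Its off-diagonal blocks, where $H_0$ vanishes, are $O(\epsilon^2)$. So $\mathcal R=O(\epsilon^{2q})$ and $\nabla\mathcal R=O(\epsilon^{q+1})$.

Thus $\Psi(\xi)=T_1+T_2+O(\epsilon^{2q})$.

The first two terms of (22) are stationary at $\xi$. The third has $H_e$-derivative $(q-1)(H_0)_e^{q-2}(XP_UX^T)_e=O(\epsilon^q)$. The third and fourth have $K$-gradient $W_0+O(\epsilon^q)$. Hence $|\nabla\Psi(\xi)|\le C(|W_0|+\epsilon^q)$.

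Near a nondegenerate critical point, $\Psi(\xi)$ differs from the critical value by $O(|\nabla\Psi(\xi)|^2)$. ∎

The next lemma shows that the replicas of $U$ can instead be paired among themselves, at a cost of at most $O(\epsilon^{2q})$.

**Lemma 5.** *Let $M$ be even. For every $C_0$ there is $C$ such that, for all sufficiently small $A$ and all $V,P_V$,*
$$\operatorname{Re}T+C_0|W_0|^2\le F(A)+C\epsilon^{2q}.$$

*Proof.* If $U$ is empty, then $T=S_{P_V}(A)$ and there is nothing to prove. Otherwise choose $P_U$ with $\operatorname{Re}\langle W_0,P_U\rangle\ge c|W_0|$. By (17),
$$S_{P_V\oplus P_U}(A)=T+\langle W_0,P_U\rangle+O(\epsilon^2).$$
Since $W_0=O(\epsilon)$, this settles the case $|W_0|\ge C_1\epsilon^2$, where $C_1$ is a large constant.

In the remaining case $A_{UU}=O(\epsilon^2)$, and we average over the matchings $P_V\oplus\omega P_U$ with $\omega^q=1$. Let $s_\eta(t)$ be the critical value near $P_V\oplus P_U$ after two changes:

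- the blocks of the source are replaced by $A_{VV}$, $tA_{VU}$ and $t^2A_{UU}$;
- the fourth term of (22) is multiplied by $\eta\in[-1,1]$.

The second change does not affect the Hessian at zero source. So $s_\eta$ is holomorphic and bounded for $|t|\le c/\epsilon$. By the symmetry $X\to-X$ it is even in $t$. Cauchy's estimate bounds its $t^{2k}$ coefficient by $C(C\epsilon)^{2k}$.

By the same symmetry and the linearized $X$-equation, the critical point is
$$H=H_0+O(t^2),\qquad X=tX_0+O(t^3),\qquad K=P_U+O(t^2).$$
Substitution in (22) gives
$$s_\eta=S_{P_V}(A_{VV})+t^2\langle W_0,P_U\rangle+O(t^4),\qquad \partial_\eta s_\eta=\frac{t^q}q\sum(X_0)_{vu}^q+O(t^{q+2}).$$
It follows that
$$s(t)=\tfrac12(s_1+s_{-1})+\tfrac12t^{-q}(s_1-s_{-1})=\sum_{k\ge0}\sigma_kt^{2k},$$
where
$$\sigma_0=T,\qquad\sigma_1=\langle W_0,P_U\rangle+O(\epsilon^{q+2}),\qquad|\sigma_k|\le C(C\epsilon)^{2k}.$$

If $t^2=\omega$, then $t^q=\pm1$. Rescaling $G_{VU}$ by $t$ and $G_{UU}$ by $t^2$ shows that
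$$S_{P_V\oplus\omega P_U}(A)=s_{t^q}(t)=s(t)=\sum_k\sigma_k\omega^k.$$
Average the real part over $\omega$, first uniformly and then with the nonnegative weight $1+\operatorname{Re}\omega$. Using $2q-2\ge q+2$, we get
$$F(A)\ge\operatorname{Re}T-C\epsilon^{2q},\qquad F(A)\ge\operatorname{Re}T+\tfrac c2|W_0|-C\epsilon^{q+2}.$$
The first inequality proves the lemma when $|W_0|\le\epsilon^q$, and the second when $|W_0|>\epsilon^q$. ∎

Since $F(A^\dagger)=F(A)$, Lemmas 4 and 5 give $F(A\oplus A^\dagger)\le2F(A)+C\epsilon^{2q}$. This proves Theorem 2. ∎

### 4.4 The M = 4 model

We prove Theorem 3. By (17), every maximizing matching contains the pairs $(12),(56),\dots$, in each copy if the system is doubled. By (19), the pairs $(56),\dots$ add the same two-replica term to both free energies. On $\mathcal S$ the best phase of each of these pairs is unique, because ties at first order occur only for $a^q<0$. So it is enough to treat $M=4$.

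Take $V=\{1,2\}$, $U=\{3,4\}$ and $(P_V)_{12}=\omega$. Then $h=(H_0)_{12}=\omega+O(\epsilon)$, and the saddle equation gives $D_{12}=1/h$. With $x=ha$,
$$X_0=\begin{pmatrix}x&x\\0&0\end{pmatrix},\qquad W_0=0,\qquad x^q=a^q+O(\epsilon^{q+1}).$$
Primes will refer to the conjugate copy. Its source is $A(-\bar a)$, so $x'^q=\bar a^q+O(\epsilon^{q+1})$.

There are two kinds of saddle. In a *direct* one, 3 is paired with 4. In a *crossed* one, $\{3,4\}$ is paired with $\{3',4'\}$, and we use (22) for the doubled system.

In both cases $Y$ is supported in row 2 of each copy, and $X_0$ in row 1. Hence $Y^TDY=0$. From $YP_UX_0^T=D^{-1}X_0^{\circ(q-1)}X_0^T$ we get
$$(XP_UX^T)_{12}=\nu:=-2hx^q.$$
As in Lemma 4, it follows that $\nabla\Psi(\xi)=O(\epsilon^q)$, while $\nabla\mathcal R$ and the $X$-gradient are $O(\epsilon^{q+1})$. The critical value is therefore
$$\Psi(\xi)-\tfrac12\nabla\Psi(\xi)^T\,\mathcal H^{-1}\,\nabla\Psi(\xi)+O(\epsilon^{2q+1}),\tag{26}$$
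where $\mathcal H$ is the Hessian at the matching for $A=0$. By (22), $\mathcal H$ is block diagonal in $H,X,K$. We now collect the terms of order $2q$ that (26) adds to $T$, or to $T+T'$.

**The pair (12).** The term $k=2$ of $\mathcal R$ is $\frac{q-1}2h^{q-2}\nu^2$, which contributes $2(q-1)a^{2q}$. Put $H_{12}=h(1+y)$. To leading order, the linear and quadratic terms in $y$ are $-2(q-1)a^qy+\frac q2y^2$. The total contribution of the pair is
$$\Big(2(q-1)-\frac{2(q-1)^2}q\Big)a^{2q}=\frac{2(q-1)}q\,a^{2q}.$$
The pair $(1'2')$ contributes the complex conjugate.

**Direct saddles.** Put $K_{34}=(P_U)_{34}(1+z)$. The terms in $z$ are $2a^qz+\frac q2z^2$, which contribute $-\frac2qa^{2q}$. The action is thus
$$S^{\omega}(a)=T+\frac{2q-4}q\,a^{2q}+O(\epsilon^{2q+1}).\tag{27}$$

This action is exactly independent of the phase of the pair $(34)$. To see this, let $\theta^{2q}=1$ and put $t_1=t_3=t_4=\theta$, $t_2=\theta^{-1}$. The map $G_{\alpha\beta}\to t_\alpha t_\beta G_{\alpha\beta}$ preserves the source term and every $G_e^q$. It fixes $P_{12}$ and multiplies $P_{34}$ by $\theta^2$.

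**Crossed saddles.** By the symmetry $3'\leftrightarrow4'$ we may assume $P_{33'}=\theta_3$ and $P_{44'}=\theta_4$. Put $\zeta=\theta_4/\theta_3$. We have $(XP_UX^T)_{11'}=xx'(\theta_3+\theta_4)$, so the term $k=q$ of $\mathcal R$ contributes
$$\frac1q(1+\zeta)^q|a|^{2q}.$$

Put $K_{uv'}=\theta_v(\delta_{uv}+z_{uv})$ for $u,v\in\{3,4\}$. The quadratic part of $\Psi(K;0)$ is
$$\frac q2(z_{33}^2+z_{44}^2)+z_{34}z_{43}+\text{const}\cdot K_{34}K_{3'4'}.$$
To leading order, the linear part of the fourth term of (22) is
$$(a^q+\bar a^q)(z_{33}+z_{44})+(a^q+\zeta\bar a^q)z_{34}+(a^q+\zeta^{-1}\bar a^q)z_{43}.$$
Together they contribute
$$-\frac1q(a^q+\bar a^q)^2-(a^q+\zeta\bar a^q)(a^q+\zeta^{-1}\bar a^q).$$
Adding all the terms and using (27), we find the crossed action
$$S^{\omega}(a)+S^{\omega'}(-\bar a)+\frac{|a|^{2q}}q\sum_{k=2}^{q-2}\binom qk\zeta^k-\frac{2(q-1)}q\operatorname{Re}a^{2q}+O(\epsilon^{2q+1}).\tag{28}$$

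The largest real part of the sum over $k$ is $2b_q$, attained at $\zeta=1$. Since $b_q\ge q-1$, the best crossed saddle is at least as large as the best direct one, up to the error term. Maximizing over $\omega,\omega'$ and using (20), we obtain (9).

**Zeros.** On $\mathcal S$ the best $\omega$ is unique, and the $q$ dominant terms of (18) have the same action. So $\mathbb EZ_N$ has no zeros on a given compact subset once $N$ is large.

The functions $\phi_N(a)=N^{-1}\log|Z_N(A(a))|$ are subharmonic. On a small disc, $\mathbb E\int|Z_N|^2d^2a\le e^{CN}$. By the Borel–Cantelli lemma and the mean value inequality, the $\phi_N$ are almost surely locally uniformly bounded above. By Theorem 1 and Fubini's theorem, almost surely they converge to $-f^{\rm qu}(A(a))$ for almost every $a$.

A sequence of subharmonic functions on a disc that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [16, Theorem 4.1.9]. Applying this to every subsequence, we get $\phi_N\to-f^{\rm qu}$ in $L^1_{\rm loc}$. The normalized zero counting measures $\frac2\pi\partial_a\partial_{\bar a}\phi_N$ therefore converge vaguely to $-\frac2\pi\partial_a\partial_{\bar a}f^{\rm qu}$.

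On $\mathcal S$ the coefficient in (9) is bounded away from zero. So for small $r_0$ every maximizer is a crossed saddle for which the sum in (28) equals $2b_q$. Off a closed null set, $f_0-f^{\rm qu}$ is locally half the real part of one such action. By (28) it equals a harmonic function, plus $b_q|a|^{2q}/q$, plus a convergent series in $a,\bar a$ starting in degree at least $2q+1$. Applying $\frac2\pi\partial_a\partial_{\bar a}$ gives (10). ∎

## 5 Conclusion

For even $q\ge4$, the symmetry breaking found in [2] holds in a single sample with any number $M\ge2$ of replicas. The order parameter in a generic direction is a maximum weight matching. For small sources the annealed free energy is exact when $M=2$. For even $M\ge4$ its error is $O(|A|^{2q})$, and this order is attained.

By Proposition 1, the typical value of $|Z_N|$ always agrees with its root mean square on the exponential scale. The model therefore has no frozen phase of the random energy type, although with four replicas it has a fluctuation-dominated phase arbitrarily close to $A=0$. We have not determined the extent of that phase for large sources, nor whether it occurs in the one-dimensional SYK model.

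## References

1. N. N. Bogoliubov, *Lectures on Quantum Statistics, vol. 2: Quasi-Averages*, Gordon and Breach, 1970.
2. I. Aref'eva and I. Volovich, *Spontaneous symmetry breaking in fermionic random matrix model*, arXiv:1902.09970.
3. I. Aref'eva and I. Volovich, *Notes on the SYK model in real time*, Theor. Math. Phys. 197 (2018) 1650, arXiv:1801.08118.
4. P. Saad, S. H. Shenker, D. Stanford and S. Yao, *Wormholes without averaging*, arXiv:2103.16754.
5. A. Legramandi and N. Talwar, *The moments of the spectral form factor in SYK*, arXiv:2412.18737.
6. N. Delporte, G. La Scala, N. Sasakura and R. Toriumi, *Characteristic polynomials of tensors via Grassmann integrals and distributions of roots for random Gaussian tensors*, arXiv:2510.04068.
7. E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King, *Strongly interacting fermions are non-trivial yet non-glassy*, arXiv:2408.15699.
8. B. Derrida, *The zeroes of the partition function of the random energy model*, Physica A 177 (1991) 31.
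9. B. Derrida, M. R. Evans and E. R. Speer, *Mean field theory of directed polymers with random complex weights*, Commun. Math. Phys. 156 (1993) 221.
10. M. A. Stephanov, *Random matrix model of QCD at finite density and the nature of the quenched limit*, Phys. Rev. Lett. 76 (1996) 4472.
11. A. M. García-García, Y. Jia, D. Rosa and J. J. M. Verbaarschot, *Replica symmetry breaking in random non-Hermitian systems*, arXiv:2203.13080.
12. P. Littelmann, H.-J. Sommers and M. R. Zirnbauer, *Superbosonization of invariant random matrix ensembles*, Commun. Math. Phys. 283 (2008) 343.
13. D. M. Kane, *A small PRG for polynomial threshold functions of Gaussians*, Proc. FOCS 2011.
14. R. O'Donnell, R. A. Servedio and L.-Y. Tan, *Fooling Gaussian PTFs via local hyperconcentration*, Proc. STOC 2020.
15. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
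16. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
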